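\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\Ch}{\mathrm{L}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\pD}{p_{\mathtt{D}}}
\newcommand{\np}{n_{\mathsf{p}}}
\DeclareMathOperator{\mvec}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A direct proof of the structure and complexity theorems\\
for weighted mosaic Hankel low-rank approximation}
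\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection for mosaic Hankel low-rank approximation leads to a linear
system with a matrix $\Gamma$. The theorem of Usevich and Markovsky on the
banded and Toeplitz structure of $\Gamma$ is read off from one identity between
matrix elements, with no reduction to scalar Hankel matrices. Their bounds
$O(m^2n)$ and $O(mn)$ for the cost function and its derivatives are then obtained
by differentiating two bilinear equations. All the weights of the original
results, including fixed elements, are covered.
\end{abstract}

\section{Introduction}

A \textit{linear matrix structure} is a linear map
$\mathscr{S}:\RR^{\np}\to\RR^{m\times n}$. We measure distances between its
parameter vectors by a \textit{weighted $2$-norm} $\|p\|_\W^2:=p^\top\W p$. The
weight matrix $\W$ is either symmetric positive definite or of the form
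\begin{equation}
\W=\diag(w_1,\ldots,w_{\np}),\qquad 0<w_i\le\infty.
\label{eq:diag}\tag{$\diag w$}
\end{equation}
An infinite weight marks a \textit{fixed} parameter: we put $\infty\cdot0=0$ and
admit only vectors at a finite distance from the data.

\begin{problem}[Structured low-rank approximation]\label{prob:slra}
For a data vector $\pD\in\RR^{\np}$ and a rank bound $r<\min(m,n)$,
\begin{equation}
\underset{\widehat p\in\RR^{\np}}{\text{minimize}}\ \|\pD-\widehat p\|_\W
\quad\text{subject to}\quad\rank\mathscr{S}(\widehat p)\le r.
\tag{SLRA}
\end{equation}
\end{problem}

This paper gives shorter proofs of the results of Usevich and Markovsky
\cite{UM} on Problem~\ref{prob:slra} for the following structures.

\subsection{Layered and mosaic Hankel structures}

Let $\bfm=[m_1\ \cdots\ m_q]$ and $m=m_1+\cdots+m_q$. Split the parameter vector
as $p=\col(p^{(1)},\ldots,p^{(q)})$, where $p^{(k)}\in\RR^{m_k+n-1}$. The
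\textit{layered Hankel} matrix $\HH(p)=\HH_{\bfm,n}(p)$ is a stack of $q$ Hankel
matrices, called \textit{layers}, of sizes $m_k\times n$. We label its rows, in
lexicographic order, by the pairs $(k,a)$ with $1\le k\le q$ and $0\le a<m_k$.
The definition then reads
\begin{equation}
\HH(p)_{(k,a),\,i}:=p^{(k)}_{i+a},\qquad 1\le i\le n.
\label{eq:H}\tag{$\HH_{\bfm,n}$}
\end{equation}
A \textit{mosaic Hankel} matrix
$\HH_{\bfm,\bfn}=[\HH_{\bfm,n_1}\ \cdots\ \HH_{\bfm,n_N}]$ consists of $N$ layered
matrices, called \textit{stripes}, each with its own parameters. Products
$\Phi\HH_{\bfm,\bfn}$ with a constant matrix $\Phi$ of full row rank are also
allowed.

\subsection{Variable projection and earlier proofs}

Put $d:=m-r$. The rank bound holds exactly when $R\mathscr{S}(\widehat p)=0$ for
some $R\in\RR^{d\times m}$ of rank $d$. The method of \textit{variable projection}
\cite{GP} eliminates $\widehat p$ and minimizes over $R$ the cost function
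\begin{equation}
f(R):=\min\bigl\{\|\pD-\widehat p\|_\W^2\ :\ R\mathscr{S}(\widehat p)=0\bigr\}.
\label{eq:f}\tag{$f(R)$}
\end{equation}
One evaluation of $f$ amounts to solving a system with a $dn\times dn$ matrix
$\Gamma$, so the speed of the method depends on the structure of $\Gamma$.

For scalar Hankel matrices, banded Toeplitz systems of this kind appear in the
work of De Moor \cite{DM}. In \cite{MVK,MVP}, the blocks of $\Gamma$ were written
through covariances of the data errors, and $\Gamma$ was shown to be block-banded
and block-Toeplitz for a class of unweighted problems.

The main theorem of \cite{UM} (Theorem~1 there; we use the numbering of the arXiv
version) extends this to layers of different heights, banded inverse weights and
individually fixed parameters. Its proof has four stages. Lemma~2 of \cite{UM}
splits the least-norm problem over the layers. Lemma~4 expresses the vectorization
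of one layer by powers of a shift matrix. Proposition~4 multiplies these out, and
Corollary~2 gives the theorem for one layer. The complexity bounds
\cite[Theorems~2--4]{UM} use, in addition, expansions of the derivatives as sums
over blocks \cite[Propositions~2, 3 and~5]{UM} and a cited algorithm for Toeplitz
factorization.

These bounds were later applied to approximate common divisors in \cite{UMgcd},
and the method was presented anew for scalar Hankel matrices in \cite{ZG}. We know
of no second proof in the generality of \cite{UM}.

\subsection{Main results and composition of the paper}

We prove the main theorem of \cite{UM} in one step. Every element of $\HH(p)$ is a
single parameter, so the matrix $\V$ that determines $\Gamma$ is just $\W^{-1}$
with rows and columns repeated. It remains to see on which diagonal each element
lies. For one layer, this description of $\V$ is the conclusion of
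\cite[Proposition~4]{UM}. Our observation is that it holds by definition for all
layers at once. The splitting over layers, the shift-matrix calculation and the
scalar case can therefore all be dropped.

The original proof of that theorem is already elementary, and more is saved in the
complexity bounds. There, a single application of the product rule replaces the
three propositions on derivatives, and the gradient needs no separate treatment
for block-wise weights. The gradient formula that we use is known: for one kernel
vector, see \cite{GNNP} and \cite[Theorem~6.10]{NP}. The two matrix factorizations
that we use are classical, and their proofs are included. No result of \cite{UM}
is assumed.

Section~\ref{sec:varpro} defines $\Gamma$ and $\V$. Section~\ref{sec:main} contains
the main theorem and its complete proof. The derivatives and the complexity bounds
are the subject of Section~\ref{sec:complexity}.

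\subsection{Notation}

The remaining notation is listed in Table~\ref{tab:notation}. \textit{Diagonal
number $t$} of a matrix consists of the elements $(i,j)$ with $j-i=t$. A matrix is
\textit{Toeplitz} if each diagonal is constant. A symmetric matrix is
\textit{$b$-banded} if the diagonals with $t\ge b$ vanish. The same terms are used
for blocks.

\begin{table}[htb]
\centering
\begin{tabular}{lcp{10.5cm}}
$\col$, $\mvec$ &---& stacking of vectors, and of the columns of a matrix.\\
$A_{\#ij}$ &---& block $(i,j)$ of a partitioned matrix $A$.\\
$\J_{\bfm}$ &---& $\blkdiag(\J_{m_1},\ldots,\J_{m_q})$, where $\J_{m_k}$ is the
  $m_k\times m_k$ matrix with ones on diagonal number $1$ and zeros elsewhere.\\
$\Ch_A$ &---& the upper triangular Cholesky factor, $A=\Ch_A^\top\Ch_A$.\\
$\W^{-1}$, $\Ch_\W^{-1}$ &---& in the case \eqref{eq:diag}, the matrices
  $\diag(w_i^{-1})$ and $\diag(w_i^{-1/2})$, with zeros where $w_i=\infty$.
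\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{Variable projection}\label{sec:varpro}

Let $\mathscr{S}=\HH$ and $K:=\Ch_\W^{-1}$, so that $KK^\top=\W^{-1}$. The
admissible vectors are those of the form $\widehat p=\pD-Kx$, and
$\|\pD-\widehat p\|_\W$ is the least value of $\|x\|_2$ in such a representation.
(If there are fixed parameters, set the corresponding elements of $x$ to zero.)
Hence \eqref{eq:f} is the minimum of $\|x\|_2^2$ subject to $G(R)x=s(R)$, where
\begin{equation}
G(R)x:=\mvec\bigl(R\,\HH(Kx)\bigr),\qquad s(R):=\mvec\bigl(R\,\HH(\pD)\bigr).
\label{eq:Gs}\tag{$G,s$}
\end{equation}
We omit the argument when it is $R$, and put $\Gamma:=GG^\top$.

Let $P_i$ be the matrix that maps $p$ to the $i$-th column of $\HH(p)$. The $i$-th
block row of $G$ is $RP_iK$, and therefore
\begin{equation}
\Gamma_{\#ij}=R\,\V_{\#ij}R^\top,\qquad\text{where}\quad
\V_{\#ij}:=P_i\W^{-1}P_j^\top,\quad 1\le i,j\le n.
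\label{eq:GV}\tag{$\Gamma,\V$}
\end{equation}
These are the symmetric matrices $\Gamma$ and $\V$ of \cite{UM}.

\section{The main theorem}\label{sec:main}

\begin{theorem}[{\cite[Theorem~1]{UM}}]\label{thm:main}
Consider the structure \eqref{eq:H} and any $R\in\RR^{d\times m}$. Let
$\W=\blkdiag(\W^{(1)},\ldots,\W^{(q)})$, where $\W^{(k)}$ weights $p^{(k)}$ and
$(\W^{(k)})^{-1}$ is $b^{(k)}$-banded.
\begin{enumerate}
\item $\V$ and $\Gamma$ are $\mu$-block-banded, where
$\mu:=\max_k\{m_k+b^{(k)}-1\}$.
\item If every $(\W^{(k)})^{-1}$ is Toeplitz, then $\V$ and $\Gamma$ are
block-Toeplitz.
\item In the case \eqref{eq:diag}, statement~1 holds with $\mu=\max_k m_k$.
Moreover, write $(\W^{(k)})^{-1}=\diag\gamma^{(k)}$.
\begin{enumerate}
\item For $j\ge i$,
\[
\V_{\#ij}=\diag\Bigl(\col\bigl(\gamma^{(1)}_{i:i+m_1-1},\ldots,
\gamma^{(q)}_{i:i+m_q-1}\bigr)\Bigr)\,(\J_{\bfm}^\top)^{j-i}.
\]
\item Let the weights be \emph{block-wise}, that is, let all elements of
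$\gamma^{(k)}$ equal one number $\gamma_k$. Then $\V_{\#ij}=\V_{j-i}$ and
$\Gamma_{\#ij}=\Gamma_{j-i}:=R\,\V_{j-i}R^\top$, where
\[
\V_h=\V_{-h}^\top=
\blkdiag(\gamma_1\I_{m_1},\ldots,\gamma_q\I_{m_q})\,(\J_{\bfm}^\top)^h,
\qquad h\ge0.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:GV}, it is enough to consider $\V$. Let $C^{(k,l)}$ be the block of
$\W^{-1}$ in the rows of $p^{(k)}$ and the columns of $p^{(l)}$. It is
$(\W^{(k)})^{-1}$ for $l=k$ and zero otherwise. Row $(k,a)$ of $P_i$ is the unit
vector that picks out $p^{(k)}_{i+a}$, so
\begin{equation}
(\V_{\#ij})_{(k,a),(l,c)}=C^{(k,l)}_{i+a,\,j+c}.
\label{eq:key}\tag{$\V\leftrightarrow\W^{-1}$}
\end{equation}
This element lies on diagonal number $t=(j-i)+(c-a)$ of $C^{(k,l)}$.
\begin{enumerate}
\item If $j-i\ge\mu$, then $t\ge\mu-(m_k-1)\ge b^{(k)}$, so the element is zero.
\item If $C^{(k,l)}$ is Toeplitz, the element depends on $i$ and $j$ only through
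$t$, hence only through $j-i$.
\item Here we may take $b^{(k)}=1$. The element equals $\gamma^{(k)}_{i+a}$ if
$l=k$ and $a-c=j-i$, and is zero otherwise. For $j\ge i$, these are exactly the
positions of the ones in $(\J_{\bfm}^\top)^{j-i}$. This is~(a). Statement~(b) is
its special case, together with $\V_{\#ji}=\V_{\#ij}^\top$.\qedhere
\end{enumerate}
\end{proof}

\begin{note}
Since the layers are never separated, the proof also applies when $\W$ is not
block-diagonal. Statement~1 needs only that the diagonals $t\ge b^{(k)}$ of every
$C^{(k,l)}$ vanish, and statement~2 only that every $C^{(k,l)}$ is Toeplitz.
\end{note}

\section{Derivatives and computational complexity}\label{sec:complexity}

From now on $\Gamma$ is assumed to be nonsingular, as in \cite{UM}. Define $y$ and
$x$ by
\begin{equation}
x=G^\top y,\qquad Gx=s,
\label{eq:xy}\tag{$x,y$}
\end{equation}
so that $y=\Gamma^{-1}s$. This $x$ is feasible and orthogonal to $\ker G$, hence it
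is the least-norm solution ($\Delta p^*$ in \cite{UM}). Thus
$\widehat p:=\pD-Kx$ is optimal in \eqref{eq:f}, and
\[
f(R)=\|x\|_2^2=s^\top y=\|\Ch_\Gamma^{-\top}s\|_2^2.
\]

\subsection{Gradient, Jacobian and pseudo-Jacobian}

A dot denotes the derivative with respect to $R$ in a direction
$E\in\RR^{d\times m}$. The vectors $x$ and $y$ are rational in $R$, and are
differentiable wherever $\Gamma$ is nonsingular. As $E$ runs over the $dm$
coordinate directions, the vectors $\dot x$ form the columns of the
\textit{Jacobian}, and the vectors
\[
z:=\Ch_\Gamma^{-\top}\bigl(\dot s-\tfrac12\dot\Gamma y\bigr)
\]
form the columns of the \textit{pseudo-Jacobian} of \cite{GuP}. The two
\textit{approximations of the Hessian} in \cite{UM} are twice the Gram matrices of
these two families of columns.

\begin{lemma}\label{lem:der}
Put $u:=\mvec(E\,\HH(\widehat p))$ and $v:=G(E)^\top y$, and let
$Y\in\RR^{d\times n}$ satisfy $\mvec Y=y$. Then
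\[
\dot x=G^\top\dot y+v,\qquad G\dot x=u,\qquad\Gamma\dot y=u-Gv,\qquad
z=\tfrac12\Ch_\Gamma^{-\top}\bigl(s(E)+u-Gv\bigr),
\]
and the gradient of $f$, written as a $d\times m$ matrix, is
$\nabla f=2Y\HH(\widehat p)^\top$.
\end{lemma}

\begin{proof}
Both $G$ and $s$ are linear in $R$, and $s(E)-G(E)x=u$. So the first two equations
are the derivatives of \eqref{eq:xy}, and the third follows from them.
Differentiating $\Gamma y=s$ gives
$\dot s-\frac12\dot\Gamma y=\frac12(\dot s+\Gamma\dot y)$, which is the fourth.
Finally,
\[
\dot f=2x^\top\dot x=2y^\top G\dot x=2y^\top u
=\tr\bigl(2Y\HH(\widehat p)^\top E^\top\bigr).\qedhere
\]
\end{proof}

\subsection{Complexity for layered Hankel structures}

We count arithmetic operations and square roots in exact arithmetic. The next lemma
is classical. Its Toeplitz part is the elimination of Bareiss \cite{Ba}, a form of
the Schur algorithm (see also \cite{Ri}), applied to a banded matrix.

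\begin{lemma}\label{lem:chol}
Let $\Gamma\in\RR^{dn\times dn}$ be positive definite and $\mu$-block-banded, with
$d\times d$ blocks. Then $\Ch_\Gamma$ can be computed in $O(d^3\mu^2n)$ operations,
and in $O(d^3\mu n)$ operations if $\Gamma$ is block-Toeplitz. After that, solving
a system with $\Ch_\Gamma^\top$ or $\Gamma$ takes $O(d^2\mu n)$ operations.
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorems~2--4]{UM}}]\label{thm:comp}
For the structure \eqref{eq:H}, weights \eqref{eq:diag} and $\mu=\max_k m_k$, the
following numbers of operations suffice:
\begin{enumerate}
\item $O(d^3\mu mn)$ for $f$ and $\nabla f$, and $O(d^3mn)$ if the weights are
block-wise;
\item $O(d^3\mu mn)$ for the pseudo-Jacobian and $O(d^3m^2n)$ for the Jacobian;
\item $O(d^3m^2n)$ for either approximation of the Hessian.
\end{enumerate}
\end{theorem}

\begin{proof}
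The matrix $K$ is diagonal and $\np\le mn$. Hence a product of $G$ or $G^\top$ with
a vector costs $O(dmn)$, by \eqref{eq:Gs} and its transpose
\begin{equation}
G(R)^\top\mvec Y=K\sum_{i=1}^nP_i^\top R^\top Y_{:,i}.
\label{eq:GT}\tag{$G^\top$}
\end{equation}

1. By Theorem~\ref{thm:main}, $\V_{\#ij}$ has at most $m$ nonzero elements. So
$\Gamma_{\#ij}$ is a sum of at most $m$ outer products and costs $O(d^2m)$. At most
$\mu n$ blocks are needed, and at most $n$ for block-wise weights. With
Lemmas~\ref{lem:der} and~\ref{lem:chol}, this gives the counts in
Table~\ref{tab:cost}. Their sums are as claimed, since $\mu\le m$.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
Quantity & Element-wise weights & Block-wise weights\\ \hline
$s$ & $O(dmn)$ & $O(dmn)$\\
$\Gamma$ & $O(d^2\mu mn)$ & $O(d^2mn)$\\
$\Ch_\Gamma$ & $O(d^3\mu^2n)$ & $O(d^3\mu n)$\\
$y$ and $f=s^\top y$ & $O(d^2\mu n)$ & $O(d^2\mu n)$\\
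$x$, $\widehat p$ and $\nabla f=2Y\HH(\widehat p)^\top$ & $O(dmn)$ & $O(dmn)$
\end{tabular}
\caption{Operation counts for the cost function and the gradient}\label{tab:cost}
\end{table}

2. Let $E$ be a coordinate direction, with its one in column $(k,a)$. Then $s(E)$
and $u$ consist of row $(k,a)$ of $\HH(\pD)$ and of $\HH(\widehat p)$, respectively,
padded with zeros. By \eqref{eq:GT}, $v$ has at most $n$ nonzero elements. They cost
$O(n)$ and all belong to layer $k$. Thus $\HH(Kv)$ has at most $\mu$ nonzero rows,
and $Gv$ costs $O(d\mu n)$. By Lemmas~\ref{lem:der} and~\ref{lem:chol}, $z$ and
$\dot y$ cost $O(d^2\mu n)$, and $\dot x$ costs a further $O(dmn)$. There are $dm$
directions.

3. The pseudo-Jacobian has size $dn\times dm$, so its Gram matrix costs
$O(d^3m^2n)$. For the Jacobian, let primes refer to a second coordinate direction.
Lemma~\ref{lem:der} gives $\dot x^\top\dot x'=\dot y^\top u'+v^\top\dot x'$. As $u'$
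and $v$ have at most $n$ nonzero elements, each of these $d^2m^2$ numbers costs
$O(n)$.
\end{proof}

\subsection{Complexity for mosaic Hankel structures}

\begin{corollary}
Theorem~\ref{thm:comp} holds for $\HH_{\bfm,\bfn}$, with $n=n_1+\cdots+n_N$. For
$\Phi\HH_{\bfm,\bfn}$, where $\Phi\in\RR^{m_0\times m}$ has full row rank and
$m_0\le n$ as in \cite{UM}, statements~1 and~3 hold unchanged, and both Jacobians
cost $O(d^3m^2n)$.
\end{corollary}

\begin{proof}
The stripes share no parameters, so $G$ is block-diagonal, with one block per
stripe. Hence $f$, $\nabla f$ and the Gram matrices are sums over the stripes, and
the Jacobians are stacked. The bounds add up, because they are linear in $n$ and
were proved for every $n\ge1$.

With $\Phi$, we evaluate at $R\Phi$ and differentiate in the directions $E\Phi$.
Forming $R\Phi$ and multiplying the gradient by $\Phi^\top$ cost $O(dm_0m)$, which
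is $O(dmn)$. The formulas of Lemma~\ref{lem:der} cost $O(d^2mn)$ for an arbitrary
direction, and there are $dm_0\le dm$ directions. Each Gram matrix $M$ becomes
$(\Phi\otimes\I_d)M(\Phi^\top\otimes\I_d)$, at the cost $O(d^3m^2m_0)$, which is
$O(d^3m^2n)$.
\end{proof}

\section{Conclusions}

All statements of the main theorem of \cite{UM} follow by locating the diagonal in
\eqref{eq:key}, and all the derivatives follow from the two equations \eqref{eq:xy}.
For fixed $d$, this gives the bound $O(m^2n)$ for the cost function, the gradient
and the approximations of the Hessian. For block-wise weights, it gives $O(mn)$ for
the first two. The two cases differ only in how $\Gamma$ is formed and factorized.
As in \cite{UM}, the bounds require $\Gamma$ to be nonsingular. They are operation
counts and do not address rounding errors.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chol}]
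The matrix $\Gamma$ is $d\mu$-banded. Each of the $dn$ steps of Cholesky
elimination changes at most $(d\mu)^2$ elements, all inside the band. In particular,
$\Ch_\Gamma$ has at most $d\mu$ nonzero elements in each row. This gives the first
and the last bound.

Now let $\Gamma_{\#ij}=\Gamma_{j-i}$, with block rows and columns numbered from $0$.
Put $F:=\sum_{|h|<\min(\mu,n)}\Gamma_h\zeta^h$, and write $A[j]$ for the coefficient
of $\zeta^j$ in a Laurent polynomial $A$. Then $\Gamma_{\#ij}=(\zeta^iF)[j]$. For
$0\le t<n$ we construct combinations $A_t$ and $B_t$ of
$F,\zeta F,\ldots,\zeta^tF$, with $d\times d$ left multipliers, such that
\begin{itemize}
\item in $A_t$ the multiplier of $\zeta^tF$ is $\I_d$, and $A_t[j]=0$ for
$0\le j<t$;
\item in $B_t$ the multiplier of $F$ is $\I_d$, and $B_t[j]=0$ for $0<j\le t$.
\end{itemize}
Start with $A_0=B_0=F$. The block row $[A_t[0]\ \cdots\ A_t[t]]$ is the row of
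multipliers, which has rank $d$, times a nonsingular leading submatrix of $\Gamma$.
Hence $A_t[t]$ is invertible, and likewise $B_t[0]$. Both $\zeta A_t$ and $B_t$
vanish in the degrees $1,\ldots,t$, so we can continue with
\[
A_{t+1}:=\zeta A_t-A_t[-1]\,B_t[0]^{-1}B_t,\qquad
B_{t+1}:=B_t-B_t[t+1]\,A_t[t]^{-1}\zeta A_t.
\]
The degrees in $A_t$ and $B_t$ range from $1-\mu$ to $t+\mu-1$, and $t$ of these
coefficients are known to vanish. Only $2\mu-1$ coefficients of each remain, so one
step costs $O(d^3\mu)$.

The matrix $U:=(A_t[j])_{t,j=0}^{n-1}$ is block upper triangular, with at most $\mu$
nonzero blocks in each row. It equals $\Lambda\Gamma$, where the matrix $\Lambda$ of
multipliers is block unit lower triangular. The matrix
$D:=\Lambda\Gamma\Lambda^\top=U\Lambda^\top$ is symmetric positive definite and
block upper triangular, so $D=\blkdiag(A_0[0],\ldots,A_{n-1}[n-1])$. Since
$\Gamma=U^\top D^{-1}U$, we obtain $\Ch_\Gamma=\Ch_D^{-\top}U$ in a further
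$O(d^3\mu n)$ operations.
\end{proof}

\begin{thebibliography}{99}

\bibitem{UM} K.~Usevich, I.~Markovsky, Variable projection for affinely structured
low-rank approximation in weighted 2-norms, J. Comput. Appl. Math. 272 (2014)
430--448. arXiv:1211.3938.

\bibitem{GP} G.~H.~Golub, V.~Pereyra, The differentiation of pseudo-inverses and
nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10
(1973) 413--432.

\bibitem{DM} B.~De Moor, Structured total least squares and $L_2$ approximation
problems, Linear Algebra Appl. 188--189 (1993) 163--205.

\bibitem{MVK} I.~Markovsky, S.~Van Huffel, A.~Kukush, On the computation of the
multivariate structured total least squares estimator, Numer. Linear Algebra Appl.
11 (2004) 591--608.

\bibitem{MVP} I.~Markovsky, S.~Van Huffel, R.~Pintelon, Block-Toeplitz/Hankel
structured total least squares, SIAM J. Matrix Anal. Appl. 26 (2005) 1083--1099.

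\bibitem{UMgcd} K.~Usevich, I.~Markovsky, Variable projection methods for
approximate (greatest) common divisor computations. arXiv:1304.6962.

\bibitem{ZG} N.~Zvonarev, N.~Golyandina, Image space projection for low-rank signal
estimation: Modified Gauss-Newton method. arXiv:1803.01419.

\bibitem{GNNP} M.~Gnazzo, V.~Noferini, L.~Nyman, F.~Poloni, Riemann-Oracle: A
general-purpose Riemannian optimizer to solve nearness problems in matrix theory.
arXiv:2407.03957.

\bibitem{NP} V.~Noferini, F.~Poloni, Matrix nearness problems revisited.
arXiv:2610.40313.

\bibitem{GuP} P.~Guillaume, R.~Pintelon, A Gauss-Newton-like optimization algorithm
for ``weighted'' nonlinear least-squares problems, IEEE Trans. Signal Process. 44
(1996) 2222--2228.

\bibitem{Ba} E.~H.~Bareiss, Numerical solution of linear equations with Toeplitz
and vector Toeplitz matrices, Numer. Math. 13 (1969) 404--424.

\bibitem{Ri} J.~Rissanen, Algorithms for triangular decomposition of block Hankel
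and Toeplitz matrices with application to factoring positive matrix polynomials,
Math. Comp. 27 (1973) 147--154.

\end{thebibliography}

\end{document}
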